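# THE NUMBER OF STEPS OF THE NARROW BAND METHOD FOR MULTI-LABEL PROBLEMS: A DICHOTOMY IN THE BAND WIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the number of steps of the narrow band method for total variation with a non-convex data term depends on the band width $r$. We work on the $N\times N$ grid with labels $0,\dots,M$, use a band at every step, and treat both small and large proximal parameters. For $r=1$ the method stops within $2M$ steps, whatever the data and the image size. For every width $2\le r<M$ it can take $2^{cN^2}$ steps from the pointwise minimizer of the data term, and predicting its output is PSPACE-complete. For fixed $M$ the exponent is optimal up to a constant factor. The data in these examples are bounded and, necessarily, of exponentially fine resolution.

**Key words.** narrow band method, total variation, multi-label problems, steepest descent, iteration complexity.

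**AMS subject classifications.** 68U10, 90C27, 68Q17

## 1. Introduction.

This paper determines the band widths for which the narrow band method of Baeza, Caselles, Gargallo and Papadakis [1] is guaranteed to stop quickly.

Let $\Omega=\{1,\dots,N\}^2$ and $W:\Omega\times\{0,\dots,M\}\to[0,\infty)$. We consider the energy

$$\mathcal R(u)=\sum_{x\sim y}|u_x-u_y|+\sum_{x\in\Omega}W(x,u_x),\qquad u\in\{0,\dots,M\}^\Omega, \tag{1.1}$$

where the first sum runs over unordered pairs of horizontal or vertical neighbors. A global minimum can be computed in polynomial time by lifting the problem to $N^2M$ variables [5, 12]. To save memory, the method of [1] keeps only the variables near the graph of the current labeling, takes a proximal step, thresholds the result, and moves the band. Its practical performance is studied in [1, 14]. Termination is proved in [1, Theorem 3.2] from the finiteness of the set of labelings, which gives the bound $(M+1)^{N^2}$.

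For a band width $r\ge1$, define the sets of labelings

$$B(u)=\{v:u-r\le v\le u+r\},\quad B^+(u)=\{v\in B(u):v\ge u\},\quad B^-(u)=\{v\in B(u):v\le u\}.$$

We call $u$ a *local minimum* if it minimizes $\mathcal R$ on $B(u)$. Since $\mathcal R$ is submodular, it has a least minimizer $u^\uparrow$ on $B^+(u)$ and a greatest minimizer $u^\downarrow$ on $B^-(u)$. With the threshold of least energy, the method becomes iteration (G) below for small proximal parameters and iteration (E) for large ones (Proposition 2.1).

**(G)** Replace $u$ by whichever of $u^\uparrow,u^\downarrow$ has lower energy.

**(E)** Replace $u$ by a minimizer $v$ of $\mathcal R$ on $B(u)$ such that no other minimizer lies pixelwise between $u$ and $v$.

We count the steps that change $u$. The *pointwise initialization*, used in the experiments of [1], gives each pixel $x$ the label minimizing $W(x,\cdot)$.

One would expect a wider band to need fewer steps. The worst case behaves quite differently.

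**THEOREM 1.1.**

(i) *If $r=1$, then for every $W$ and every initial labeling, (G) stops within $2M$ steps and (E) within $M$ steps. Both bounds are attained when $N\ge5$.*

(ii) *If $r\ge M$, then (G) stops within two steps and (E) within one.*

(iii) *There are absolute constants $c,N_0>0$ such that, for $2\le r<M$ and $N\ge N_0$, some rational $W$ with values in $[0,9M]$ makes both (G) and (E) take at least $2^{cN^2}$ steps from the pointwise initialization. No tie occurs in the initialization or in these steps.*

(iv) *Fix $2\le r<M$, one of the two iterations, and a tie-breaking rule computable in polynomial space. Given a rational $W$, written in binary, and a pixel $x$, it is PSPACE-complete to decide whether the run from the pointwise initialization ends with $u_x\ne0$.*

Thus four labels suffice for an exponential run. So does a band that misses at most one label at each pixel ($M=r+1$).

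Three points delimit the result. First, we do not treat intermediate proximal parameters. Second, the band is used from the first step on. In [1] the first step is formally posed on the whole lifted grid. Such a step would rule out long runs (Remark 2.4), but it needs the storage that the method is meant to avoid. Third, if $W$ takes values in $q^{-1}\mathbb Z\cap[0,9M]$ for an integer $q$, then strict descent gives at most $11qMN^2$ steps. Hence (iii) requires exponentially fine data.

Let us compare with earlier work. For $r=1$, (G) is Murota's steepest descent algorithm [9]. The bound $2M$ was proved by Kolmogorov and Shioura [8] for $L^\natural$-convex functions, which include (1.1) when $W$ is convex in the label. It has been extended to tree-submodular functions [7] and to semi-strictly quasi $L^\natural$-convex functions [10]. In all these classes local minima are global. Part (i) assumes nothing about $W$, and its proof uses the coarea formula in place of the distance to a minimizer.

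Exponential runs and PSPACE-completeness are well known for single-site local search and for threshold networks [2, 3, 4, 6, 13]. We borrow two ideas from that literature: rapidly decreasing weights give a direction to symmetric couplings, and a heavy counter can drive a lighter computation, as in Orponen [11]. Opposite flows of energy and control also appear in the counter of Kaznatcheev and Volgering [6]. Those results do not apply to (G) or (E), where a step optimizes over all pixels at once and every coupling is the unit attractive coupling of the planar grid. We know of no earlier superpolynomial lower bound for the narrow band method.

The paper is organized as follows. Section 2 derives the two iterations, proves (ii), and gives an order of moves that is polynomial for every width. Section 3 proves (i). Section 4 realizes a class of planar Boolean networks by energies (1.1), and Section 5 shows how to prescribe their evolution. Sections 6 and 7 prove (iii) and (iv).

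## 2. Basic properties of the narrow band step.

Let $\mathcal E$ be the lifted convex energy of [1], which equals $\mathcal R(v)$ at the characteristic function $\chi_v$ of the subgraph of $v$. The step of [1] computes the minimizer $\overline w$ of $\|w-\chi_u\|^2/(2\Delta)+\mathcal E(w)$ in the band and selects one of its level sets. By [1, Propositions 2.2 and 5.1], for $0<t<1$ the set $\{\overline w>t\}$ is the subgraph of a solution $v_t$ of

$$\min_{v\in B(u)}\ \mathcal R(v)+\frac t\Delta\|(v-u)^+\|_1+\frac{1-t}\Delta\|(u-v)^+\|_1. \tag{2.1}$$

The first assertion below is a form of [1, Lemma 3.4].

**PROPOSITION 2.1.** *Let $\Lambda=4+\max W$. If $\Lambda\Delta<1/2$, choosing a $v_t$ of least energy is a step of (G). If $\Delta$ is large enough, depending on $N,M,W$, choosing any $v_t$ is a step of (E).*

*Proof.* The energy $\mathcal R$ is $\Lambda$-Lipschitz for $\|\cdot\|_1$. Let $\Lambda\Delta<1/2$ and $t\le1/2$. Replacing $v$ by $v\vee u$ strictly lowers (2.1) unless $v\ge u$, so $v_t\in B^+(u)$. Either $v_t=u^\uparrow$ or $\mathcal R(v_t)>\mathcal R(u^\uparrow)$, and the first case holds for small $t$. The range $t\ge1/2$ is symmetric.

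If $MN^2/\Delta$ is less than every positive difference of values of $\mathcal R$, then $v_t$ minimizes $\mathcal R$ on $B(u)$. Another minimizer between $u$ and $v_t$ would give a smaller value in (2.1). □

**LEMMA 2.2.** *A labeling $u$ is a local minimum if and only if $u^\uparrow=u^\downarrow=u$. If $u^\downarrow=u$ and $v=u^\uparrow$, then $v^\downarrow=v$. The same holds with the arrows exchanged.*

*Proof.* The first claim follows from

$$\mathcal R(z)\ge\mathcal R(z\vee u)+\mathcal R(z\wedge u)-\mathcal R(u).$$

If $z\in B^-(v)$, then $z\wedge u\in B^-(u)$ and $z\vee u\in B^+(u)$, so the same inequality gives $\mathcal R(z)\ge\mathcal R(v)$. □

Let $r\ge M$. Then (E) reaches a global minimum at once. If the first step of (G) gives, say, $v=u^\uparrow$, then $B^+(v)\subseteq B^+(u)$, so $v^\uparrow=v$. In the same way $v^\downarrow$ is fixed by $\downarrow$, and by Lemma 2.2 it is a local minimum. This proves Theorem 1.1(ii).

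Lemma 2.2 also shows that the order of moves used in [7] is safe for every width.

**COROLLARY 2.3.** *Iterating $u\mapsto u^\downarrow$ until it stops, and then $u\mapsto u^\uparrow$ until it stops, gives a local minimum within $2MN^2$ steps.*

**REMARK 2.4.** After one step of (G) without a band, the labeling is fixed by $\uparrow$ or by $\downarrow$. By Lemma 2.2 the rest of the run is monotone, and so has at most $MN^2$ steps.

## 3. The band of width one.

Write $A_k=\{u\ge k\}$, so that $A_0=\Omega$ and $A_{M+1}=\emptyset$. By the coarea formula,

$$\mathcal R(u)=\text{const}+\sum_{k=1}^MF_k(A_k),\qquad F_k(A)=\operatorname{Per}(A)+\sum_{x\in A}\big(W(x,k)-W(x,k-1)\big),$$

where $\operatorname{Per}(A)$ counts the grid edges leaving $A$. We use only that each $F_k$ is submodular. The upper bounds therefore hold for any finite-valued discrete total variation in the sense of [1].

Let $r=1$. A labeling $v$ with level sets $A'_k$ lies in $B(u)$ exactly when $A_{k+1}\subseteq A'_k\subseteq A_{k-1}$ for all $k$. Call level $k$ *up-stable* for $u$ if $A_k$ minimizes $F_k$ among the sets between $A_k$ and $A_{k-1}$. Let $\mu(u)$ be the largest $\mu\le M$ such that levels $1,\dots,\mu$ are up-stable. If $\mu(u)=M$, then $u^\uparrow=u$.

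**LEMMA 3.1.** (i) *If $v=u^\uparrow$, or if $v$ results from a step of (E), then $\mu(v)\ge\min(\mu(u)+1,M)$.*

(ii) *If $v=u^\downarrow$, then $\mu(v)\ge\mu(u)$.*

*Proof.* (i) Let $1\le k\le\mu(u)$. Since $A_k\subseteq A_k\cup A'_k\subseteq A_{k-1}$,

$$F_k(A'_k\cap A_k)\le F_k(A'_k)+F_k(A_k)-F_k(A_k\cup A'_k)\le F_k(A'_k).$$

Replacing $A'_k$ by $A'_k\cap A_k$ keeps the level sets nested, because $A'_{k+1}\subseteq A_k$. It gives a minimizer between $u$ and $v$, which must be $v$. Hence $A'_k\subseteq A_k$.

Now let $1\le k\le\min(\mu(u)+1,M)$ and $A'_k\subseteq C\subseteq A'_{k-1}$. Then $C\subseteq A_{k-1}$. Substituting $C$ for $A'_k$ therefore gives a competitor in the problem solved by $v$, and $F_k(C)\ge F_k(A'_k)$.

(ii) Let level $k$ be up-stable for $u$, and let $A'_k\subseteq C\subseteq A'_{k-1}$. The set $C\cup A_k$ lies between $A_k$ and $A_{k-1}$. Substituting $C\cap A_k$ for $A'_k$ gives an element of $B^-(u)$. Hence

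$$F_k(C)\ge F_k(C\cap A_k)+F_k(C\cup A_k)-F_k(A_k)\ge F_k(A'_k).\qquad\square$$

*Proof of Theorem 1.1(i).* By Lemma 3.1 and its version with the labels reversed, (G) makes at most $M$ steps in each direction. After $M$ steps of (E) we have $u^\uparrow=u^\downarrow=u$.

For sharpness, let $x=(2,2)$, $y=(4,4)$, $W(x,k)=k$ and $W(y,k)=M-k$. Pin every other pixel to one label by charging $5M$ for the other labels. Pin the neighbors of $x$ at $M$ and those of $y$ at $0$. From the pointwise initialization, $u_x$ climbs from $0$ to $M$ and $u_y$ descends from $M$ to $0$, one unit at a time. □

## 4. Formulation of planar threshold networks as multi-label problems.

From now on $2\le r<M$.

A *network* is a finite set of *cells* with values $z_c\in\{0,1\}$. Each cell has a *field*

$$\varphi_c(z)=h_c+\sum_dJ_{cd}z_d,\qquad J_{cd}\ge0,$$

with rational coefficients and $|\varphi_c|\ge1/2$ on all Boolean vectors. We say that $c$ *reads* $d$ if $J_{cd}>0$, and require this relation to be acyclic. The *rule* of $c$ is the Boolean function $[\varphi_c>0]$. The cell *obeys* its rule if $z_c=[\varphi_c(z)>0]$.

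The cells are partitioned into ordered lists $(c_1,\dots,c_k)$ called *nodes*. A node is declared either a *stack*, with $k\ge2$, or a *bundle*, whose cells are called *gates*. A *state* is a vector $z$ with $z_{c_1}\ge\dots\ge z_{c_k}$ in every node. The *height* of a stack is its number of ones. In the initial state all gates are $0$, every stack is empty or full, and at least one stack is full. The *graph* of the network has the nodes as vertices and one edge for each pair of cells in which one reads the other.

We choose rational weights $\omega_c>0$ and define an energy by

$$\sum_d\omega_dJ_{dc}\le\frac{\omega_c}4,\qquad\Phi(z)=-\sum_c\omega_cz_c\varphi_c(z). \tag{4.1}$$

In an *up move* the *free* cells are the gates of value $0$ and the first zero of each stack. In a *down move* they are the gates of value $1$ and the last one of each stack. In a *full move* both kinds are free. A state is *reachable* if it differs from the current one only in free cells. The move goes to a reachable state that minimizes $\Phi$. Its *gain* is the decrease of $\Phi$.

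**LEMMA 4.1.** (i) *A stack cell changed by a move obeys its rule in the new state.*

(ii) *If all free cells obey their rules in a reachable state $z'$, then $z'$ is the unique result of the move. The gain is at least the sum of $\omega_c/4$ over the changed cells.*

*Proof.* By (4.1), correcting one disobedient cell $c$ of any Boolean vector lowers $\Phi$ by at least $\omega_c/4$. This gives (i), since undoing the change of a stack cell leaves a reachable state. For (ii), start from any reachable state and set its cells to their values in $z'$, treating each cell after those it reads. Every change is such a correction. □

**PROPOSITION 4.2.** *Given a weighted network with planar graph, one can construct in polynomial time a grid, a rational $W$ with values in $[0,9M]$, and an encoding $z\mapsto u(z)$ of the states with the following properties.*

(i) *Each cell $c$ has a pixel whose label in $u(z)$ is $2z_c$, and $\mathcal R(u(z))=\mathrm{const}+\varepsilon\Phi(z)$ for some $\varepsilon>0$.*

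(ii) *The pointwise initialization $u^0$ is unique. The iterates of (E) from $u^0$ encode successive full moves from the initial state. Those of (G) encode one up move, and thereafter the up or down move of larger gain. Ties occur only when they occur in the network.*

*Proof. Step 1: layout.* In a plane drawing of the graph, replace each node by a small disk. Put a vertex called a *link* in the middle of each edge. The two halves of the edge belong to the two cells concerned.

In the disk of $(c_1,\dots,c_k)$ put a vertex called a *comparator* for each pair $(c_j,c_{j+1})$. Call it *slow* if the node is a stack. For each cell, draw in the disk a nontrivial tree of maximum degree three joining its half-edges and its comparators, the latter as leaves. Take these trees in general position. Make each crossing a further comparator, not slow, for the two cells that cross. Since they lie in the same node, one of them is earlier in its list.

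This gives a plane graph $\Gamma$ of polynomial size and maximum degree four. Such a graph can be drawn in polynomial time on a grid of polynomial size, with its edges as internally disjoint grid paths [15]. Call the pixels of the drawing *active* and the others *background*. After magnifying by a constant and sliding vertices of degree two along their paths, we may assume the following:

- Active pixels avoid the boundary, and are adjacent only when consecutive on a path.
- Vertices of $\Gamma$ are at distance at least $5$ from each other.
- Links and comparators of degree two lie in the middle of straight segments of length $10$.

The active neighbors of comparators are called *ports*. Active pixels other than links, comparators and ports are called *wires*.

*Step 2: admissible labels.* Let $q=r$ for a slow comparator and $q=1$ for the others.

| pixel | admissible labels | Boolean values |
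|---|---|---|
| wire | $0,2$ | $\xi=u/2$ |
| link | $0,2$ | $\zeta=u/2$ |
| port of the earlier cell | $0,1$ | $\eta=u$ |
| port of the later cell | $1,2$ | $\eta'=u-1$ |
| comparator | $0,1,1+q$ | $a\ge b$, with $u=a+qb$ |

A background pixel has the single admissible label $r+1$. The exceptions are the two background neighbors of each slow comparator of an initially full stack, whose admissible label is $0$.

On admissible labels, the differences between adjacent active pixels are

$$\begin{aligned}
|2\xi-2\tilde\xi|&=2|\xi-\tilde\xi|,& |2\xi-2\zeta|&=4\zeta(1-\xi)+2\xi-2\zeta,\\
|2\xi-\eta|&=|\xi-\eta|+\xi,& |2\xi-1-\eta'|&=|\xi-\eta'|+1-\xi,\\
|a+qb-\eta|&=|a-\eta|+qb,& |a+qb-1-\eta'|&=|b-\eta'|+1-a+(q-1)b.
\end{aligned}$$

Let $P(u)$ be the sum, over adjacent active pixels, of the first terms on the right. It is a nonnegative integer. It vanishes exactly when the pixels of each cell $c$ carry a common value $z_c$, the vector $z$ is a state, and $\zeta\le z_cz_d$ at the link of each edge $(c,d)$.

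The remaining terms, and the differences with background pixels, are sums of functions of one label. Let $W^0$ cancel them. Up to constants, $W^0$ is $2u$ at a port, $4u$ at a link, and linear with slope in $[1,3]$ at a wire. At a crossing it is $2a-2b$. At a comparator of degree two it is $3a+b$, except in an initially full stack, where it is $-a-(4r-1)b$.

*Step 3: the data term.* Add to $W^0$ the following small terms:

- $-\varepsilon\omega_ch_c\xi$ at one wire of each cell $c$;
- $-\varepsilon\omega_cJ_{cd}\zeta$ at the link of each edge $(c,d)$;
- $\varepsilon a$ at each crossing, and $-\varepsilon\eta$ at one of its ports of the earlier cell.

Choose $\varepsilon$ so that the absolute values of these coefficients sum to less than $1/4$. Normalize the minimum at each pixel to $0$. Admissible labels then cost less than $4M$. Give every other label the cost $9M$. This defines $W$.

If $u$ is admissible, so is every minimizer on $B(u)$ or $B^\pm(u)$. Indeed, resetting an inadmissible label to $u_x$ saves at least $5M$ and adds at most $4M$ of variation. On admissible labelings, $\mathcal R$ differs from $\mathrm{const}+P$ by less than $1/4$. So if one of these three sets contains an admissible labeling with $P=0$, all its minimizers have $P=0$.

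Let $u(z)$ be the labeling with $P=0$, state $z$, and $\zeta=z_cz_d$ at every link. Among labelings with $P=0$ and state $z$ it is the unique one of least energy, and it satisfies (i).

*Step 4: the moves.* Since $r\ge2$, the only change between admissible labels that the band forbids is the jump of a slow comparator between $0$ and $r+1$. This prohibition says exactly that the height of each stack changes by at most one. Hence the states represented in $B(u(z))$, $B^+(u(z))$ and $B^-(u(z))$ are those reachable by full, up and down moves, respectively. Each such state $z'$ is represented there by $u(z')$.

By Steps 2 and 3, $u^0$ is unique. It gives each active pixel its lowest admissible label, except that the slow comparators of full stacks get $r+1$. Thus $B(u^0)$ and $B^+(u^0)$ represent, in the same way, the states reachable from the initial state by a full move and by an up move. On the admissible part of $B^-(u^0)$ we have $P\ge1$, since a slow comparator of a full stack has $a=1$ while its port has $\eta=0$. So (G) begins with an up move. □

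## 5. Relays and timetables.

Unless another field is specified, our rules have the form $[\sum_dJ_{cd}z_d\ge k]$ with integer coefficients, and their field is $\sum_dJ_{cd}z_d-k+1/2$. This covers constants, conjunctions and disjunctions. A gate not assigned to a bundle forms a bundle by itself. We use three kinds of stacks.

- A *relay* has five cells. The third is its *output*, and the rule $\pi$ of the output is the *supply*. The other four cells share a rule $\sigma$, the *control*. A relay and its output have the same name.
- A *meter* has two cells, which share a rule $\sigma$, also called the control. It is initially empty.
- A *starter* has six cells with rule $0$. It is initially full.

The *signals* are the gates, the outputs of relays, and cells $1,3,5$ of starters. Only signals will be read. In particular, a control may depend on any signals without creating a cycle. It acts on the output only by bringing the output into the band.

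A Boolean function of an integer time $s$ *rises* at $s$ if it is $0$ at $s-1$ and $1$ at $s$. It *falls* at $s$ in the opposite case. It is *regular* if it rises only at even times and falls only at odd times. A nondecreasing Boolean function of regular functions is regular.

A *timetable* on $[0,T]$ assigns a regular function to each signal, so that the following conditions hold up to time $T$.

(a) The gates obey their rules and the inequalities of their bundles.

(b) Cells $5,3,1$ of each starter change only by falling at times $1,3,5$, respectively.

(c) Each control $\sigma(s)$, extended to $s<0$ by the initial value of the cells of its stack, is regular. Its changes are at least $5$ apart.

(d) Each relay has output $\sigma(s-2)$ at time $s$. If $\sigma$ changes at $s$, then $\pi(s+2)=\pi(s+3)=\sigma(s)$.

In the *full schedule*, each time $s\ge0$ consists of one full move. In the *paired schedule*, time $0$ consists of one up move. Each time $s\ge1$ consists of two moves, both up if $s$ is even and both down if $s$ is odd.

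A relay or meter *travels* up from the moment its control rises until it is full. It travels down from the moment its control falls until it is empty. A starter travels down until it is empty.

**LEMMA 5.1.** *Suppose that a timetable on $[0,T]$ is given.*

(i) *In both schedules the moves of times $0,\dots,T$ have unique results. After time $s$ the signals have their prescribed values.*

(ii) *In the paired schedule, let $1\le s\le T$. Before each move of time $s$ the signals have their values of time $s-1$. Consider a move in either direction from the first of these two states, or a move against the direction of time $s$ from the second. It advances by one cell each stack traveling in its direction, changes no other cell, and changes no signal.*

*Proof.* We list the successive states and apply Lemma 4.1(ii). The signals take their values of time $s$ at the last move of time $s$. A nonempty starter loses one cell at each down or full move. If the control of a relay rises at time $s$, its heights after the successive moves are as follows, with the entry $0$ omitted when $s=0$.

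| time | $s$ | $s+1$ | $s+2$ | $s+3$ | $s+4$ |
|---|---|---|---|---|---|
| full schedule | 1 | 2 | 3 | 4 | 5 |
| paired schedule | 0, 1 | 1, 1 | 2, 3 | 3, 3 | 4, 5 |

A meter follows the same table until it is full. After a fall of the control, the table counts zeros instead of ones. By (a)–(d) these prescriptions define states, and by regularity each is reachable from the previous one.

We check that the free cells obey their rules in the new state. The gates do so by (a), and the free cells of starters are $0$. In a relay or meter, every free cell other than an output has the current value of the control. In the full schedule, the output is free only at times $s+2$ and $s+3$. In the paired schedule, it is free only in the second move of time $s+2$ and the two moves of time $s+3$. It then obeys its rule by (d). This proves (i).

For the moves in (ii), a relay traveling in the direction of the move has changed one or three cells. Its next cell is therefore not the output, and obeys the control once changed. The next cell of a meter or starter traveling in that direction is not a signal either, and obeys its rule once changed. Every other free cell already obeys its rule. For an output this follows from (d), since it is free only when its relay has changed exactly three cells. Lemma 4.1(ii) applies again. □

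For a signal $Z$, let $Z^{(2k)}$ be the end of a chain of $k$ relays starting from $Z$, each having the preceding signal as both control and supply. We put $Z^{(0)}=Z$. *Each occurrence of this notation uses a new chain.* Chains starting from the signals $X_i$ below are initially full, and all others are initially empty. Extend $Z$ to negative times by this initial value. If $Z$ then satisfies (c), setting $Z^{(2k)}(s)=Z(s-2k)$ satisfies (c) and (d) along the chain.

## 6. Exponentially long runs for wider bands.

### 6.1. A planar counter.

Let $m\ge2$. The *counter* consists of a clock and $m$ stages.

The clock has a starter, whose third cell we call $\beta$, and six relays $Q_0,\dots,Q_5$, of which only $Q_0$ is initially full. The control of $Q_0$ is $Q_5\vee\beta$, and that of $Q_k$ is $Q_{k-1}$ for $k\ge1$. Each supply equals the control, except that the supply of $Q_2$ is the gate $S_0$ below.

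Stage $i$, for $0\le i<m$, has an initially full relay $X_i$, an initially empty relay $Y_i$, a gate $S_i=X_i\wedge Y_i$, and a bundle $H_i=(n_i',n_i,f_i,p_i,p_i')$. The rules in the bundles are

$$\begin{gathered}
(p_0,f_0,n_0)=(Q_0\wedge Q_1,\ Q_0,\ Q_0\vee Q_4),\qquad(p_{i+1},f_{i+1},n_{i+1})=(p'_i,f_i,n'_i),\\
p_i'=p_i\wedge Y_i^{(6)},\qquad n_i'=n_i\vee X_i^{(6)}.
\end{gathered}$$

They imply $n'_i\ge n_i\ge f_i\ge p_i\ge p'_i$. With the convention $S_m=0$, the relays are given by the following table.

| relay | control | supply |
|---|---|---|
| $X_i$ | $p_i\vee\big(X_i\wedge(n_i\vee Y_i^{(6)})\big)$ | $S_{i+1}$ |
| $Y_i$ | $p_i\vee\big(Y_i\wedge(n_i\vee X_i^{(6)})\big)$ | $X_i^{(6)}$ |

The first control equals $[3p_i+2X_i+n_i+Y_i^{(6)}\ge3]$, and the second is similar.

Reading is acyclic. To see this, list $X_i,Y_i,S_i$ for $i=m-1,\dots,0$, then $\beta,Q_2,Q_3,Q_4,Q_5,Q_0,Q_1$, and then the gates $p_i,f_i,n_i,p_i',n_i'$ for increasing $i$. Insert the signals of each chain after its source, and put the cells that are not signals last. Thus the weights decrease from the slow stages toward the clock, while the timing passes in the other direction through the controls.

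Put $T=6\cdot2^m$. *Round* $j$, for $0\le j<2^{m-1}$, begins at time $\tau_j=12j+2$. Let $j_i$ be the $i$th binary digit of $j$.

**LEMMA 6.1.** *The counter has a timetable on $[0,T]$ in which $Q_k=1$ exactly on the intervals $[12j+2k,12j+2k+5)$, $j\ge0$, and*

$$Y_i(s)=1-X_i(s)=j_i\qquad\text{for }\ 12j-5\le s\le12j+3. \tag{6.1}$$

*Proof.* Say that stage $i$ is *struck* in round $j$ if $2^i$ divides $j+1$. Suppose this is so, and write $\tau=\tau_j$. Let $A$ be the one of $X_i,Y_i$ that is $0$ at time $\tau$, and let $D$ be the other. We prescribe

$$p_i=1\text{ on }[\tau,\tau+3),\qquad n_i=0\text{ on }[\tau+3,\tau+6),$$

and let $A$ rise at $\tau+2$ and $D$ fall at $\tau+5$. Hence $S_i=1$ on $[\tau+2,\tau+5)$. At all other times $p_i=0$, $n_i=1$, $S_i=0$, and $X_i,Y_i$ do not change. Also $f_i=Q_0$. These functions are regular and satisfy (6.1).

The prescribed $Q_k$ give the stated $p_0$ and $n_0$. They satisfy (c) and (d); note that the control of $Q_0$ first falls with $\beta$ at time $3$. The only supply to check is that of $Q_2$. Modulo $12$, this relay rises at $4$ and falls at $9$, while $S_0=1$ exactly on $[4,7)$.

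Consider a struck stage. On $[\tau,\tau+8)$ we have $A^{(6)}=0$ and $D^{(6)}=1$. The control of $A$ therefore rises at $\tau$, and stays $1$ because $A$ rises before $p_i$ falls. The control of $D$ falls at $\tau+3$, and stays $0$ because $D$ falls before $n_i$ rises. When $p_i=0$ and $n_i=1$, each control equals its own output. This proves (c) and the first part of (d).

The gates $p'_i,n'_i$ transmit the two pulses if $A=X_i$, and block both otherwise. Now $A=X_i$ means $j_i=1$, which says that stage $i+1$ is struck. So (a) holds.

It remains to check the supplies. If $X_i$ rises at $\tau+2$, then stage $i+1$ is struck, and $S_{i+1}=1$ at $\tau+2$ and $\tau+3$. This case does not occur for $i=m-1$, since $j<2^{m-1}$. If $X_i$ falls, then $S_{i+1}=0$ throughout the round. The supply $X_i^{(6)}$ of $Y_i$ equals the new value of $Y_i$ on all of $[\tau,\tau+8)$. □

### 6.2. Forcing the greedy choice.

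Iteration (G) chooses its own directions. To impose the paired schedule, we make the gain of the first move of time $s$ a strictly decreasing function of $s$. Put

$$\kappa=2^{-m-5},\qquad\theta(s)=2m-\kappa s.$$

For each $0\le i<m$ and $0\le k\le5$, add two meters with control $g=f_i^{(2k)}$, and give their cells the field $2g-1$. Then add

$$-\kappa\Big(12\cdot2^i\big(1-X_i^{(2k)}\big)+\frac{2k+2}m\Big)\qquad\text{and}\qquad\kappa\Big(12\cdot2^i\,Y_i^{(2k+4)}+\frac{2k+7}m\Big) \tag{6.2}$$

to the fields of cell $2$ of the first meter and cell $1$ of the second, respectively. These terms are nondecreasing in the signals and have modulus at most $1/2$, so the rules remain $g$. Add also a starter whose cells $6,4,2$ have the constant fields $-\theta(1),-\theta(3),-\theta(5)$. We call these meters and this starter the *metronome*.

In any network containing the metronome we choose the weights as follows. The cells of the metronome that are not signals have weight $1$. All other cells that are not signals have a common weight $\lambda$, so small that $\lambda\sum_c\max|\varphi_c|<\kappa/3$. None of these cells is read. The signals receive weights at least $12m$ satisfying (4.1), each chosen after the weights of its readers. All weights have polynomially many bits.

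**LEMMA 6.2.** *Suppose that a network contains a counter with its metronome and no other meters. Suppose that it has a timetable on $[0,T']$, $T'\le T$, extending that of Lemma 6.1. Then, after the first up move and through time $T'$, each move of the paired schedule has strictly larger gain than the move in the opposite direction.*

*Proof.* Consider one of the moves in Lemma 5.1(ii). Its direction is that of a time $s'\in\{s,s+1\}$, and the signals have their values of time $s'-1$ or $s'-2$. The move changes only unread cells, so its gain is the sum of $\omega_c|\varphi_c|$ over those cells. We claim that the metronome contributes exactly $\theta(s')$.

The meters that advance are those whose control changed at time $s'-2$. If $s'$ is even, write $s'=12j+2k+2$ with $0\le k\le5$. Cell $2$ rises in the $2m$ meters of index $k$. By (6.1) we have $1-X_i^{(2k)}=j_i$, so by (6.2) the contribution is

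$$2m-\kappa(12j+2k+2)=\theta(s').$$

If $s'\ge7$ is odd, write $s'=12j+2k+7$. Cell $1$ falls in the meters of index $k$, and $Y_i^{(2k+4)}=j_i$. The contribution is again $\theta(s')$. For $s'=1,3,5$ no meter advances, and the starter contributes $\theta(s')$. This proves the claim.

All other cells together contribute less than $\kappa/3$. The first move of time $s$ thus gains at least $\theta(s)$, while the opposite move gains less than $\theta(s+1)+\kappa/3<\theta(s)$.

The second move of time $s$ changes a signal: a starter cell if $s=1$ or $3$, and some $Q_k$ otherwise. By Lemma 4.1 it gains at least $3m$. The opposite move still gains less than $\theta(s)<3m$. □

*Proof of Theorem 1.1(iii).* Draw the nodes of stage $i$ at

$$S_i=(3i,0),\quad Y_i=(3i+1,1),\quad X_i=(3i+2,0),\quad H_i=(3i+2,2).$$

Join by segments the pairs

$$S_iX_i,\quad S_iY_i,\quad X_iY_i,\quad H_iX_i,\quad H_iY_i,\quad X_iS_{i+1},\quad H_iH_{i+1}.$$

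No segments cross. Draw the clock as a hexagon on the left, with $Q_4,Q_0,Q_1$ joined to $H_0$, with $Q_2$ joined to $S_0$, and with its starter attached to $Q_0$. This is also possible without crossings. The starter of the metronome is isolated.

The whole graph is obtained from this drawing by adding loops and by repeatedly duplicating and subdividing edges. This is because each chain has a single use, and each meter is connected only to $H_i$ and one of $X_i,Y_i$. So the graph is planar. By Proposition 4.2 and Lemmas 5.1, 6.1 and 6.2, both iterations make at least $T$ steps without ties.

It remains to bound the area. In the graph $\Gamma$ of Proposition 4.2, all stages but the last give copies of one fixed plane graph. Consecutive stages are joined by four paths in a fixed order. Each stage, and the clock, can therefore be drawn in a square of fixed size, with matching terminals on opposite sides. Place these squares in rows of alternating direction, and join the rows by corner squares carrying four parallel paths. For large $N$, the grid then holds $m\ge cN^2$ stages, with $c$ independent of $r$ and $M$. □

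## 7. The complexity of predicting the output.

*Proof of Theorem 1.1(iv).* Running the iteration takes polynomial space, so only hardness needs proof.

Consider a program with $L=2^\nu$ Boolean registers, given initial values, and instructions

$$y_\ell\leftarrow y_{\alpha(\ell)}\circ_\ell y_{\gamma(\ell)},\qquad\circ_\ell\in\{\wedge,\vee\},\quad\alpha(\ell),\gamma(\ell)\ne\ell,$$

executed cyclically for $\ell=0,\dots,L-1$. It is PSPACE-hard to decide whether a given register $y_*$ ever equals $1$, even if it is known to stay $1$ afterwards. Indeed, write the transition map of a space-bounded machine as a circuit, and remove negations by carrying each bit with its complement. Use one register per input and per gate, copy the outputs to the inputs after each pass, and let $y_*$ record acceptance. If $y_*$ becomes $1$, it does so within $L2^L$ instructions.

Take $m=L+\nu+2$. We build a network that executes instruction $j\bmod L$ in round $j$. It contains one separate counter with a metronome. In addition, *each occurrence of a counter signal below is taken from a new copy of the counter*.

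Let $w_\ell$ be the conjunction, over $i<\nu$, of $Y_i^{(6)}$ if $\ell_i=1$ and of $X_i^{(6)}$ if $\ell_i=0$. Let $\overline w_\ell$ be the disjunction of the opposite choices. These gates are also built anew at each occurrence. By (6.1), on $[\tau_j,\tau_j+6)$ we have

$$w_\ell=1-\overline w_\ell=[\,j\equiv\ell\bmod L\,].$$

Represent $y_\ell$ by a relay $Z_\ell$ with the corresponding initial value, and add the gate

$$V=\Big[\sum_\ell\big((Z_{\alpha(\ell)}\wedge w_\ell)+(Z_{\gamma(\ell)}\wedge w_\ell)\big)+\sum_{\ell:\ \circ_\ell=\vee}w_\ell\ \ge2\Big].$$

Give $Z_\ell$ the supply $S_0$ and the control

$$\big[\,2Z_\ell+V+(p_0\wedge w_\ell)+(n_0\vee\overline w_\ell)\ge3\,\big].$$

Each conjunction or disjunction in parentheses is a new gate. Reading is acyclic, because the output $Z_\ell$ reads only its supply.

The graph is planar. It is obtained from the star with center $V$ and leaves $Z_\ell$ by duplicating and subdividing edges, and then attaching trees, possibly with multiple edges. Each new copy of the counter is attached to one of these trees at a single node.

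We define a timetable. In round $j$, with $\ell=j\bmod L$, only the register $Z_\ell$ may change. If the instruction changes its value, it rises at $\tau_j+2$ or falls at $\tau_j+5$. Then $V$ equals the result of the instruction throughout $[\tau_j,\tau_j+6)$. In such a round the control of $Z_\ell$ is $Z_\ell\vee V$ on $[\tau_j,\tau_j+3)$ and $Z_\ell\wedge V$ on $[\tau_j+3,\tau_j+6)$. At all other times it is $Z_\ell$. So it rises at $\tau_j$ or falls at $\tau_j+3$ exactly when required. The supply $S_0$ is $1$ at $\tau_j+2,\tau_j+3$ and $0$ at $\tau_j+5,\tau_j+6$. Hence (a)–(d) hold.

Finally, add an initially empty relay $O$ with supply $1$ and control $Z_*\wedge X_{m-1}$. The graph remains planar. Recall that $X_{m-1}=1$ until it falls at time $T-5$. Apply Proposition 4.2, and let $x$ be the pixel representing the output $O$.

Suppose that $y_*$ becomes $1$. Then the control of $O$ rises by time $12L2^L=T/2$, and the timetable on $[0,T/2+2]$ extends to $O$. By Lemmas 5.1 and 6.2, both iterations reach $O=1$. Since its supply is constantly $1$, Lemma 4.1(i) shows that $O$ never falls. The final label of $x$ is $2$.

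Suppose that $y_*$ never becomes $1$. Then the timetable on $[0,T]$ extends with the relay $O$ empty, and $X_{m-1}=0$ at time $T$. The supply of $X_{m-1}$ is constantly $0$, so by Lemma 4.1(i) it never rises again, whatever the later moves are. The control of $O$ therefore remains $0$, and the relay remains empty. The final label of $x$ is $0$. □
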